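# The number of simulations needed for globally optimal parameter selection in nonlinear multistage systems with time-delays

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study how many simulations are needed to optimize globally, to accuracy $\varepsilon$, the $m$ time-delays and $v$ parameters of a nonlinear system with $N$ stages and given switching times. Our bounds are worst-case bounds for fixed dimensions and fixed bounds on the data, up to powers of $\log(1/\varepsilon)$. For analytic data, we show that $\min\{H^m,1/\varepsilon\}$ simulations suffice, where $H$ is the number of distinct differences of switching times. This holds although the cost need not be twice differentiable and the delays may approach zero. For equally spaced switching times, we prove a matching lower bound, and we also determine the complexity for $C^r$ data for every $r$. For other switching times, the analytic bound is sharp once $\varepsilon$ is small relative to the gaps between the differences. The lower bounds are proved in a normalized setting with state dimension at least $5m+v$. They apply to all randomized methods that access the system through the cost and its derivatives.

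**Keywords** Multistage system · Time-delay system · Global optimization · Oracle complexity · Mixed smoothness

## 1 Introduction

A *delayed multistage system* is governed by a sequence of delay-differential equations, each active on its own time interval. The *optimal parameter selection problem* for such a system asks for the delays and parameters that minimize a function of finitely many state values. Fitting a model to measurements is the main example.

Delay estimation for single-stage systems was studied in [1,2]. Liu, Loxton and Teo [3] treated the multistage case. They derived the gradient of the cost and used it in a local method to identify a fermentation model with 1355 stages, comparing the outcome with particle swarm optimization. Neither method certifies that the best fit has been found. In related work on data-driven identification, unknown delays are sought by grid search, Bayesian optimization or particle swarms [4,5]. It is therefore natural to ask how many simulations a guaranteed global solution requires.

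The obstacle is lack of smoothness. First derivatives with respect to delays are studied in [2,3,6], and second derivatives, under additional hypotheses, in [7,8]. In general, however, discontinuities propagate along the delays and cause jumps in the derivatives of the cost [9]. Even for linear stages, the cost can fail to be $C^2$, and the Lipschitz constant of its gradient can grow like $N$. For arbitrary functions of $m$ variables, global minimization needs of order $\varepsilon^{-m}$ evaluations under a Lipschitz bound, and $\varepsilon^{-m/2}$ under a Lipschitz bound on the gradient [10,11]. These are the best general guarantees that we know for the present problem.

In this paper, we show that the true complexity is quite different. For analytic data and equally spaced switching times, it is
$$\min\{N^m,\ \varepsilon^{-1}\}$$
up to logarithmic factors. Thus, for fixed $N$, the number of simulations is polynomial in the number of digits required. Moreover, however many stages and delays there are, the exponent of $1/\varepsilon$ never exceeds one. For arbitrary switching times, the upper bound holds with $N$ replaced by the number of distinct differences of switching times, and it is sharp at high accuracy.

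For $C^r$ data and equally spaced switching times, the complexity is, again up to logarithmic factors,
$$
\Psi(\varepsilon,N):=\begin{cases}
\varepsilon^{-(m+v)/r}, & \text{if } r\le m+v \text{ or } N\le \varepsilon^{-1/r},\\
N^m(\varepsilon N^m)^{-v/(r-m)}, & \text{if } r>m+v \text{ and } \varepsilon^{-1/r}\le N\le \varepsilon^{-1/m},\\
\varepsilon^{-1}, & \text{if } r>m+v \text{ and } N\ge \varepsilon^{-1/m}.
\end{cases}\tag{1}
$$
The upper bounds are given in Theorem 3. The lower bounds, in Theorems 4 and 5, are proved for a normalized setting with state dimension at least $5m+v$, and for methods that use the cost and its derivatives.

The upper bounds rest on two regularity theorems which, to our knowledge, are new. First, mixed differences of the state with respect to *distinct* delays are bounded independently of the switching. Second, the cost is close to a piecewise polynomial on an explicit hyperplane arrangement, with exponentially small error for analytic data.

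We combine these theorems with several classical tools. Sparse grids are due to Smolyak [12] and were used for global optimization in [13]. Breakpoint tracking is standard in the integration of delay equations [14], and expansion in an artificial parameter is familiar from [15]. The lower bounds use the hidden-bump argument of [10,11] and Golay's complementary sequences [16].

## 2 Problem formulation

Following [3], consider the system
$$
\begin{cases}
\dot x(t)=f^i(t,x(t),x(t-\alpha_1),\dots,x(t-\alpha_m),\zeta), & t\in(t_{i-1},t_i),\quad i=1,\dots,N,\\
x(t)=\phi(t), & t\in[-\bar b,0],
\end{cases}\tag{2}
$$
where the state $x(t)\in\mathbb R^n$ is continuous and the switching times $0=t_0<\dots<t_N=T$ are given. The delay vector $\alpha$ lies in $\mathcal D:=\prod_{j=1}^m[a_j,b_j]$, where $m\ge1$, $0\le a_j<b_j$ and $\bar b:=\max_j b_j$. The parameter vector $\zeta$ lies in a compact box $\mathcal Z\subset\mathbb R^v$, where $v\ge0$. Define
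$$H:=\#\{t_i-t_j:\ 0\le j<i\le N\}.$$
Then $N\le H\le N(N+1)/2$, and $H=N$ for equally spaced switching times.

Given times $0<\tau_1<\dots<\tau_d\le T$, the cost is
$$J(\alpha,\zeta):=\Phi\big(x(\tau_1|\alpha,\zeta),\dots,x(\tau_d|\alpha,\zeta)\big).$$
We write $|\cdot|$ for the maximum norm and $|\cdot|_1$ for the sum norm.

**Assumption 1.** *The functions $f^i$, $\phi$ and $\Phi$ are continuously differentiable. Furthermore, $|\phi|\le L_1$, $|\Phi(0)|\le L_1$, and*
$$|f^i(t,y,\zeta)|\le L_1(1+|y|),\qquad (t,y,\zeta)\in[t_{i-1},t_i]\times\mathbb R^{n(m+1)}\times\mathcal Z .$$

System (2) then has a unique solution, and Gronwall's lemma gives $|x(t)|\le X:=(1+L_1)e^{L_1T}$. Fix $r\in\{1,2,\dots,\infty\}$.

**Assumption 2.** *The functions $f^i$, $\phi$ and $\Phi$ are $C^r$ on the boxes $[t_{i-1},t_i]\times[-X,X]^{n(m+1)}\times\mathcal Z$, $[-\bar b,0]$ and $[-X,X]^{nd}$, respectively. On its box, each of these functions $g$ satisfies*
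$$|\partial^\gamma g|\le \gamma!\,L_2^{|\gamma|_1},\qquad 1\le|\gamma|_1\le r .$$

Thus $r=\infty$ is the *analytic* case. No compatibility between consecutive stages, or between $\phi$ and $f^1$, is required.

**Problem (P).** *Given $\varepsilon\in(0,1/2]$, find $(\alpha,\zeta)\in\mathcal D\times\mathcal Z$ with $J(\alpha,\zeta)\le\min J+\varepsilon$.*

We call $m,v,n,d,r,T,\mathcal D,\mathcal Z,L_1,L_2$ the *fixed data*. An *instance* is a choice of $f^i,\phi,\Phi$ satisfying the assumptions. A method knows the fixed data, the $t_i$ and the $\tau_l$. It learns about the instance through *simulations*, each of which returns $J$, and any derivatives of $J$ that exist, at one chosen point. Let $Q(\varepsilon)$ be the least positive integer $q$ such that some adaptive randomized method, using at most $q$ simulations, solves Problem (P) with probability at least $2/3$ on every instance.

Throughout, $C,c,C_0,\dots$ are positive constants depending only on the fixed data. In particular, they do not depend on $N$ or on the switching times. We put $\Lambda:=\log(2/\varepsilon)$ and write $a\preceq b$ if $a\le C\Lambda^Cb$.

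## 3 Solving Problem (P)

We will recover $J$ uniformly on $\mathcal D\times\mathcal Z$ from a small number of its values. The next two subsections provide the necessary regularity.

### 3.1 Regularity of the cost: Mixed differences

In this subsection $r$ is finite. The results apply to analytic instances too, since these satisfy Assumption 2 for every finite $r$.

Write $p=(\alpha,\zeta)$. Let $A$ be a finite set, and attach to each $a\in A$ a coordinate $j(a)\in\{1,\dots,m+v\}$ and a step $h_a$. With $e^j$ the $j$th unit vector, define
$$\Delta_ag(p):=g(p+h_ae^{j(a)})-g(p),\qquad \Delta_E:=\prod_{a\in E}\Delta_a,\qquad h_E:=\prod_{a\in E}|h_a|,\qquad E\subset A.$$
We assume that all vertices $p_F:=p+\sum_{a\in F}h_ae^{j(a)}$, $F\subset A$, are feasible, and put
$$\|\Delta_Eg\|:=\max_{F\subset A\setminus E}|\Delta_Eg(p_F)|.$$
Call $A$ *admissible* if $\#A\le r$ and each delay coordinate occurs at most once. Coordinates of $\zeta$ may be repeated.

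**Lemma 1** *Let $g$ be $\Phi$ or $f^i(t,\cdot,\cdot)$, and let $w(p)$ take values in the corresponding box. If $1\le\#A\le r$, then*
$$|\Delta_A(g\circ w)(p)|\le C\sum_\pi\prod_{E\in\pi}\|\Delta_Ew\|,$$
*where $\pi$ runs over the partitions of $A$ into nonempty sets.*

*Proof* Let $\hat w$ be the multi-affine function on $[0,1]^A$ with vertex values $w(p_F)$. By convexity, it takes values in the box. The difference $\Delta_A(g\circ w)(p)$ is the integral of the mixed derivative $\partial_A(g\circ\hat w)$ over $[0,1]^A$. Expand this derivative by the chain rule. Each $\partial_E\hat w$ is a convex combination of the vectors $\Delta_Ew(p_F)$, $F\subset A\setminus E$, and the estimate follows. $\square$

**Theorem 1** *For every admissible $A$ and all $t,t'\in[-\bar b,T]$,*
$$|\Delta_Ax(t|p)|\le Ch_A,\qquad |\Delta_Ax(t|p)-\Delta_Ax(t'|p)|\le Ch_A|t-t'|.\tag{3}$$
*Furthermore, $|\Delta_AJ(p)|\le Ch_A$.*

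*Proof* We prove (3) by induction on $\#A$. For $A=\emptyset$, it says that $x$ is bounded and Lipschitz, which follows from the assumptions. Let $A\ne\emptyset$ and define
$$w(t|p):=(x(t|p),x(t-\alpha_1|p),\dots,x(t-\alpha_m|p),\zeta),\qquad \omega(t):=\max_{s\le t}|\Delta_Ax(s|p)|.$$

Let $\emptyset\neq E\subset A$. We apply $\Delta_E$ to the $j$th delayed component of $w$ at a vertex $q=p_F$, $F\subset A\setminus E$, whose $j$th delay we denote by $\alpha_j$. If no element of $E$ has coordinate $j$, the result is $(\Delta_Ex)(t-\alpha_j|q)$. Otherwise, exactly one $a\in E$ has coordinate $j$. With $E':=E\setminus\{a\}$, the operator $\Delta_{E'}$ leaves $\alpha_j$ unchanged, so the result is
$$(\Delta_Ex)(t-\alpha_j-h_a|q)+\Big[(\Delta_{E'}x)(t-\alpha_j-h_a|q)-(\Delta_{E'}x)(t-\alpha_j|q)\Big].$$
By the second inequality in (3) for $E'$, the bracket is at most $Ch_{E'}|h_a|=Ch_E$ in norm. Also, $|\Delta_E\zeta|\le h_E$, and all time arguments above are at most $t$. Hence the induction hypothesis gives
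$$\|\Delta_Ew(t)\|\le Ch_E\quad(E\ne A),\qquad \|\Delta_Aw(t)\|\le\omega(t)+Ch_A .$$

The active stage at time $t$ does not depend on $p$. Therefore Lemma 1 yields
$$|\Delta_A\dot x(t|p)|\le C(\omega(t)+h_A)\quad\text{for almost all }t\in[0,T].\tag{4}$$
Since $\Delta_Ax(t|p)=0$ for $t\le0$, Gronwall's lemma gives $\omega(T)\le Ch_A$. Substituting this into (4) completes the proof of (3).

The bound for $J$ follows from Lemma 1 with $g=\Phi$ if $A\neq\emptyset$, and from the assumptions if $A=\emptyset$. $\square$

*Remark 1* The proof never differentiates $f^i$ with respect to time. It therefore also covers right-hand sides that are only measurable in $t$, with the same bounds in the other variables. Remark 3 shows that a delay coordinate cannot be repeated.

### 3.2 Regularity of the cost: Piecewise polynomial approximation

Even for analytic data, $J$ can have infinitely many analytic pieces. For example, $\dot x(t)=x(t-\alpha)$ with $\phi=1$ gives
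$$x(T|\alpha)=\sum_{k\ge0}\frac{(T-(k-1)\alpha)_+^k}{k!},$$
which is singular at every $\alpha=T/j$, $j\geq 1$. We now show that singularities of high order can be ignored.

Let $\nu$ be the largest number of scalar arguments of $f^i,\phi,\Phi$. Put $L:=\nu L_2$ and $R:=1/(2L)$. Fix an integer $\rho$ with $1\le\rho\le r$. In this subsection, all Taylor polynomials have degree $\rho-1$.

**Lemma 2** *Let $g$ be one of $f^i,\phi,\Phi$, and let $P$ be its Taylor polynomial at a point $w_0$ of its box. Then $|g(w)-P(w)|\le(L|w-w_0|)^\rho$ on the box. Moreover, $P$ is $4L$-Lipschitz on the complex polydisc $|w-w_0|\le R$.*

*Proof* There are at most $\nu^k$ multi-indices of order $k$. The first claim follows from Taylor's formula and Assumption 2. The Lipschitz constant is at most $\sum_{k\ge1}kL^kR^{k-1}=4L$. $\square$

A *$\delta$-mesh* is a finite set $B\subset[-\bar b,T]$ that contains $-\bar b$, all $t_i$ and all $\tau_l$, and whose consecutive points are at most $\delta$ apart. Given an integer $K\ge1$, consider the hyperplanes
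$$k\cdot\alpha=b-b',\qquad k\in\mathbb Z^m,\quad 0<|k|\le K,\quad b,b'\in B.\tag{5}$$
A *cell* of a box $U\subset\mathcal D$ is a connected component of the interior of $U$ with these hyperplanes removed.

**Theorem 2** *There exist constants $C,C_0,\delta_0$, independent of $\rho$ and $K$, with $C_0\delta_0\le1/2$ and the following property. Let $0<\delta\le\delta_0$, let $B$ be a $\delta$-mesh, and let $U\subset\mathcal D$ and $V\subset\mathcal Z$ be boxes with sides at most $\delta$. For each cell $\Gamma$ of $U$, there is a polynomial $\Pi$ of degree at most $K\rho^3$ such that*
$$|J-\Pi|\le C\big((C_0\delta)^\rho+2^{-K}\big)\quad\text{on }\overline\Gamma\times V.\tag{6}$$

*Proof* We replace (2) by a polynomial equation, expand its solution in an artificial parameter, and then examine the coefficients.

*(i) A polynomial equation.* Fix $(\alpha^0,\zeta^0)\in U\times V$, with state $x^0$. Let $(\alpha,\zeta)\in U\times V$ be arbitrary, with state $x$. For a function $z$ on $(-\bar b,T]$, write
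$$Y[z](s):=(z(s),z(s-\alpha_1),\dots,z(s-\alpha_m)),\qquad 0<s\le T.$$

Let $\underline s$ be the largest point of $B$ strictly below $s$. For $s\le0$, let $\xi(s)$ be the value at $s$ of the Taylor polynomial of $\phi$ at $\underline s$. For $s>0$, let $\xi(s):=x^0(\underline s)$. For $s\in(t_{i-1},t_i]$, let $P(s,y,\zeta)$ be the value at $(s,y,\zeta)$ of the Taylor polynomial of $f^i$ at
$$w_0(s):=\big(\underline s,x^0(\underline s),x^0(\underline s-\alpha^0_1),\dots,x^0(\underline s-\alpha^0_m),\zeta^0\big).$$

By Theorem 1, the state is Lipschitz in $(t,\alpha,\zeta)$. Hence there is $C_1\ge1$ such that
$$|(s,Y[x](s),\zeta)-w_0(s)|\le C_1\delta,\qquad 0<s\le T.$$
Put $C_0:=LC_1$ and $\eta:=(C_0\delta)^\rho$. Requiring $C_0\delta_0\le1/2$ ensures that $\eta\le C_0\delta$ and $C_1\delta\le R$. Lemma 2 gives
$$|\phi(s)-\xi(s)|\le\eta\quad(s\le0),\qquad |(f^i-P)(s,Y[x](s),\zeta)|\le\eta\quad(t_{i-1}<s\le t_i).\tag{7}$$
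In particular, $|x-\xi|\le C\delta$ on $(-\bar b,T]$. After decreasing $\delta_0$, we therefore have $|(s,Y[\xi](s),\zeta)-w_0(s)|\le R/2$.

*(ii) Expansion.* For measurable $z:(-\bar b,T]\to\mathbb C^n$ with $|z|\le R/2$, define $G[z](t):=0$ for $t\le0$, and
$$G[z](t):=\phi(0)-\xi(t)+\int_0^tP(s,Y[\xi+z](s),\zeta)\,ds,\qquad t>0.$$
Comparing with the integral form of (2), and using (7) and Lemma 2, we obtain
$$|G[0]|\le C_2\delta,\qquad |G[z](t)-G[z'](t)|\le4L\int_0^t\sup_{u\le s}|z(u)-z'(u)|\,ds.$$

Decrease $\delta_0$ so that $2C_2\delta_0e^{8LT}\le R/2$. For complex $|\lambda|\le2$, set $z^{(0)}:=0$ and $z^{(j+1)}:=\lambda G[z^{(j)}]$. By induction,
$$\sup_{u\le t}|z^{(j+1)}(u)-z^{(j)}(u)|\le 2C_2\delta\,\frac{(8Lt)^j}{j!},\qquad 0\le t\le T,$$
and all iterates are bounded by $R/2$. The iterates are polynomials in $\lambda$ and converge uniformly. Their limit solves $z=\lambda G[z]$, is holomorphic in $|\lambda|<2$, and vanishes at $\lambda=0$. By Cauchy's estimate,
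$$z(t,\lambda)=\sum_{k\ge1}z_k(t)\lambda^k,\qquad |z_k|\le 2^{-k}R/2.\tag{8}$$

The function $\hat x:=\xi+z(\cdot,1)$ equals $\xi$ for $t\le 0$ and satisfies
$$\hat x(t)=\phi(0)+\int_0^tP(s,Y[\hat x](s),\zeta)\,ds,\qquad t>0.$$
Hence (7), Lemma 2 and Gronwall's lemma give $|x-\hat x|\le C\eta$. With $x_K:=\xi+\sum_{k\le K}z_k$, it follows that
$$|x-x_K|\le C(\eta+2^{-K}).\tag{9}$$

*(iii) The coefficients.* Now let $(\alpha,\zeta)$ vary over $\Gamma\times V$. Call an affine function $\alpha\mapsto b+\kappa\cdot\alpha$, with $b\in B$ and $\kappa\in\{0,\dots,K\}^m$, a *breakpoint of level $|\kappa|$*. By (5), two distinct breakpoints never coincide on $\Gamma$. Their order is therefore the same throughout $\Gamma$.

Say that a function of $(t,\alpha,\zeta)$ has *type $(k,e)$* if the following holds. Whenever $\beta<\beta'$ are consecutive among the breakpoints of level at most $k$ in the closure of its time interval, the function agrees with a real polynomial of degree at most $e$ on
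$$\{(t,\alpha,\zeta):\ \beta(\alpha)<t\le\beta'(\alpha),\ \alpha\in\Gamma,\ \zeta\in V\}.$$
Because the order of the breakpoints is fixed, we have three rules.

- Sums and products preserve the level, and degrees add under products.
- If $g$ has type $(k,e)$ on $(-\bar b,T]$ and $k<K$, then $g(t-\alpha_j,\alpha,\zeta)$ has type $(k+1,e)$ on $(0,T]$.
- Integration from $0$ to $t$ turns type $(k,e)$ into type $(k,e+1)$, since the endpoints of the pieces are affine in $\alpha$.

The function $\xi$ has type $(0,\rho-1)$. Thus the coefficients of the polynomial $y\mapsto P(s,Y[\xi](s)+y,\zeta)$ have type $(1,\rho^2-1)$, and $z_1=G[0]$ has type $(1,\rho^2)$.

For $k\ge2$, compare the coefficients of $\lambda^k$ in $z=\lambda G[z]$. Each component of $z_k$ is the integral of a finite sum of terms. Each term is one of the coefficients just described, multiplied by one component from each of $Y[z_{k_1}],\dots,Y[z_{k_j}]$, where $k_1+\dots+k_j=k-1$. By induction, $z_k$ has type $(k,k\rho^2)$ for $k\le K$. Since $\tau_l\in B$, each $x_K(\tau_l)$ is a single polynomial of degree at most $K\rho^2$ on $\Gamma\times V$.

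Finally, let $P_\Phi$ be the Taylor polynomial of $\Phi$ at $(\xi(\tau_l))_{l=1}^d$, and put
$$\Pi:=P_\Phi(x_K(\tau_1),\dots,x_K(\tau_d)).$$
Its degree is at most $K\rho^3$. We have $|x(\tau_l)-\xi(\tau_l)|\le C_1\delta\le R$, and (8) gives $|x_K-\xi|\le R/2$. Lemma 2 and (9) therefore yield (6) on $\Gamma\times V$. The estimate extends to the closure by continuity. $\square$

### 3.3 A computational procedure

We say that a function *can be recovered from $q$ values* if a linear rule, using its values at no more than $q$ points, approximates it uniformly to within $\varepsilon$. The points and the rule must be the same for all instances. We use three standard facts.

**(F1)** The subdivision of a box in $\mathbb R^m$ by $W\ge1$ hyperplanes can be refined into at most $CW^m$ simplices [17, Ch. 6].

**(F2)** Interpolation of degree $e$ at Chebyshev points has operator norm at most $C\log(e+2)$ in the uniform norm [18, Ch. 15].

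**(F3)** (Whitney's theorem.) For a continuous function on a compact interval, the uniform distance to the polynomials of degree less than $s$ is at most $C_s$ times the supremum of its absolute $s$th equal-step differences within that interval [19, Ch. 6].

**Lemma 3** *Fix $\zeta\in\mathcal Z$. If $r=\infty$, then $J(\cdot,\zeta)$ can be recovered from $\preceq H^m$ values. If $r<\infty$ and the switching times are equally spaced, then it can be recovered from $\preceq\max\{N,\varepsilon^{-1/r}\}^m$ values.*

*Proof* Cut $\mathcal D$ by the hyperplanes (5) and by a coordinate grid of width at most $\delta$. Since $\#B\ge T/\delta$, at most $CK^m\,\#(B-B)$ hyperplanes are needed. Apply (F1). A simplex with vertices $q_0,\dots,q_m$ is the image of $[0,1]^m$ under
$$u\mapsto q_0+\sum_{j=1}^mu_1\cdots u_j\,(q_j-q_{j-1}),$$
which is affine in each $u_j$. On each simplex, interpolate $J(\cdot,\zeta)$ in the coordinates $u$ on a tensor Chebyshev grid of degree $K\rho^3$. This reproduces the polynomial of Theorem 2.

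Take $K=\lceil C'\Lambda\rceil$ with $C'$ large. Take $\rho=K$ if $r=\infty$, and $\rho=r$ otherwise. By (6) and (F2), the error is at most
$$CK^m\big((C_0\delta)^\rho+2^{-K}\big),\tag{10}$$
and the number of values is $\preceq(\#(B-B))^m$.

If $r=\infty$, take $\delta=\delta_0$. Then (10) is at most $\varepsilon$. A $\delta_0$-mesh is obtained by adding at most $C$ points to the switching times, so $\#(B-B)\le 2H+1+CN\le CH$.

If $r<\infty$, take $\delta=c(\varepsilon K^{-m})^{1/r}$ with $c$ small. Again (10) is at most $\varepsilon$. Let $B$ consist of $-\bar b$, the $\tau_l$, and the multiples of $T/(N\lceil T/(N\delta)\rceil)$ in $[-\bar b,T]$. Then $\#(B-B)\le C(N+1/\delta)$. $\square$

Next, suppose that $r<\infty$, and rescale all coordinates to $[0,1]$. For a function of one variable, let $I_k$ denote interpolation of degree $r$ at equally spaced nodes, including the endpoints, on each of $2^k$ equal subintervals. Put $S_0:=I_0$ and $S_k:=I_k-I_{k-1}$ for $k\geq1$. For $\ell=(\ell',\ell'')\in\mathbb N_0^m\times\mathbb N_0^v$, define
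$$S_\ell:=S_{\ell_1}\otimes\dots\otimes S_{\ell_{m+v}},\qquad \theta(\ell):=\max_s\ s\cdot\ell ,$$
where $s\in\mathbb N_0^{m+v}$ is subject to $|s|_1\le r$ and $s_1,\dots,s_m\le1$. Computing $S_\ell J$ takes at most $C2^{|\ell|_1}$ values of $J$.

**Lemma 4** *We have $J=\sum_\ell S_\ell J$, with absolute and uniform convergence. There is an integer $E$, independent of the instance, such that*
$$2^E\preceq\varepsilon^{-1},\qquad \#\{\ell:\theta(\ell)\le E\}\preceq1,\qquad \sum_{\theta(\ell)>E}\|S_\ell J\|_\infty\le\varepsilon/2 .$$

*Proof* The operators $I_k$ are local, are uniformly bounded, and reproduce polynomials of degree $r$. By (F3), for $k\ge1$ and $1\le s\le r$, the norm $\|S_kg\|_\infty$ is at most $C$ times the largest absolute $s$th difference of $g$ with step at most $2^{1-k}$. Also, $\|S_kg\|_\infty\le C\|g\|_\infty$ for every $k\ge0$.

Operators acting on different variables commute, so these bounds can be applied one variable at a time. Use a maximizing $s$ in the definition of $\theta(\ell)$, with $s_j=0$ whenever $\ell_j=0$. The resulting mixed differences are admissible, and Theorem 1 gives
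$$\|S_\ell J\|_\infty\le C2^{-\theta(\ell)}.$$

Since $\theta(\ell)\ge|\ell|$, at most $(k+1)^{m+v}$ indices satisfy $\theta(\ell)\le k$. Hence the series converges absolutely, and its tail beyond $E\geq1$ is at most $CE^{m+v}2^{-E}$. Take the least $E$ for which this is at most $\varepsilon/2$. The sum of the series is $J$, because its partial sums over $|\ell|\le k$ are the tensor interpolants of the continuous function $J$. $\square$

When $m+v<r<\infty$, it is convenient to rewrite (1). Let $M$ be the median of $\varepsilon^{-1/r}$, $N$ and $\varepsilon^{-1/m}$, and let $\mu:=(\varepsilon M^m)^{1/(r-m)}$. Then
$$1/M\le\mu\le1,\qquad \Psi(\varepsilon,N)=M^m\mu^{-v}=\varepsilon^{-1}\mu^{r-m-v}.\tag{11}$$
Since $\varepsilon M^m$ is the median of $\varepsilon^{1-m/r}$, $\varepsilon N^m$ and $1$, the product $\varepsilon\Psi(\varepsilon,N)$ is nondecreasing in $\varepsilon$.

We can now prove the upper bounds.

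**Theorem 3** *The following bounds are achieved by deterministic methods that use only values of $J$, at points chosen in advance.*

*(a) If $r<\infty$, then $Q(\varepsilon)\preceq\varepsilon^{-\max\{1,(m+v)/r\}}$ for arbitrary switching times.*

*(b) If $r<\infty$ and the switching times are equally spaced, then $Q(\varepsilon)\preceq\Psi(\varepsilon,N)$.*

*(c) If $r=\infty$, then $Q(\varepsilon)\preceq\min\{H^m,\varepsilon^{-1}\}$ for arbitrary switching times.*

*Proof* If $|J-\hat J|\le\varepsilon/3$, then any point minimizing $\hat J$ to within $\varepsilon/3$ solves Problem (P). Replacing $\varepsilon$ by $\varepsilon/3$ affects only the constants in the bounds. It therefore suffices to recover $J$ from the stated number of values.

(a) Use $\sum_{\theta(\ell)\le E}S_\ell J$. If $r\le m+v$, let $s$ be the indicator of the $r$ largest entries of $\ell$. This shows that $|\ell|_1\le(m+v)\theta(\ell)/r$. If $r>m+v$, then $\theta(\ell)\ge|\ell'|_1+(r-m)|\ell''|$, where $|\ell''|:=0$ if $v=0$. Hence
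$$|\ell|_1\le\theta(\ell)-(r-m-v)|\ell''|.\tag{12}$$
In both cases Lemma 4 gives the required count.

(b) By part (a), we may assume that $r>m+v$ and $N<\varepsilon^{-1/m}$. Then $M=\max\{N,\varepsilon^{-1/r}\}$. If $v=0$, apply Lemma 3. Otherwise, put $k:=\lceil\log_2(1/\mu)\rceil$ and write
$$J=I_k^\zeta J+\sum_{|\ell''|>k}S_\ell J,$$
where $I_k^\zeta$ applies $I_k$ in every coordinate of $\zeta$.

Truncate the sum to $\theta(\ell)\le E$, with error at most $\varepsilon/2$. By (12), the truncated sum needs $\preceq\varepsilon^{-1}\mu^{r-m-v}$ values. The term $I_k^\zeta J$ involves at most $C\mu^{-v}$ slices $J(\cdot,\zeta)$, and $I_k^\zeta$ has norm at most $C$. Recovering each slice to accuracy $c\varepsilon$ by Lemma 3 takes $\preceq M^m\mu^{-v}$ values in total. By (11), both counts equal $\Psi(\varepsilon,N)$.

(c) Each slice $J(\cdot,\zeta)$ is the cost of an instance with $v=0$. Applying part (a) to it with $r=m$, together with Lemma 3, shows that it can be recovered from $\preceq\min\{H^m,\varepsilon^{-1}\}$ values.

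Divide $\mathcal Z$ into at most $C$ boxes $V$ with sides at most $\delta_0$, and apply Theorem 2 with $\delta=\delta_0$ and $\rho=K=\lceil C'\Lambda\rceil$. Every $\alpha\in\mathcal D$ lies in the closure of some cell. Hence $J(\alpha,\cdot)$ is within $C2^{-K}$ on $V$ of a polynomial of degree at most $K^4$. By (F2), tensor Chebyshev interpolation in $\zeta$ has error at most $\varepsilon/2$, uniformly in $\alpha$, when $C'$ is large.

This interpolation uses $\preceq1$ slices and has norm $\preceq1$. It remains to recover each slice to accuracy $\varepsilon/(C\Lambda^C)$, which changes only the logarithmic factors. $\square$

The proof gives the following procedure.

**Step 1.** Construct the interpolation points for accuracy $\varepsilon/3$ from the fixed data, the $t_i$ and the $\tau_l$.

**Step 2.** Solve (2) at these points and form the approximation $\hat J$.

**Step 3.** Minimize $\hat J$ to within $\varepsilon/3$. No further simulations are needed.

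*Remark 2* All the recovery rules above have operator norm $\preceq1$. Thus simulation errors of size $\varepsilon/(C\Lambda^C)$ can be tolerated. Theorem 3 counts simulations only; it does not bound the arithmetic work in Step 3.

## 4 Worst-case examples

We now construct two families of systems which show that Theorem 3 is sharp. We work in the following *normalized setting*:
$$T=\tau_d=1,\quad \mathcal D=[0,1]^m,\quad \mathcal Z=[0,1]^v,\quad n\ge5m+v,\quad L_1\ge4,\quad L_2\ge1 .$$
Unused state components are zero, and so are initial functions unless specified. All stages below are affine and satisfy Assumptions 1 and 2. Each cost carries a factor $c_*\in(0,1]$, depending only on the fixed data, which is chosen small enough for the assumptions on $\Phi$ to hold.

**Lemma 5** *Suppose that there are $W$ instances whose costs have pairwise disjoint closed supports and minima below $-\varepsilon$. Then $Q(\varepsilon)\ge W/3$.*

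*Proof* Fix the random choices of a method that uses at most $q\ge1$ simulations, and run it on an instance with $\Phi=0$. Its queries and its output form at most $q+1$ points. For all but $q+1$ of the $W$ instances, none of these points lies in the support. On such an instance the run is unchanged and the output has cost zero, so the method fails. Averaging over the random choices gives $2W/3\le q+1\le2q$. $\square$

### 4.1 Equally spaced switching times

Let $t_i=i/N$ and let $4\le M\le N$. Put $h:=\lceil N/M\rceil/N$, so that $1/M\le h\le2/M$. Choose a power of two $q$ with $1/4<qh\le1/2$.

There exist sequences $a^1,a^2\in\{-1,1\}^q$, extended by zero, such that
$$\sum_{e=1}^2\sum_i a^e_ia^e_{i+k}=0,\qquad k\ne0 .$$
They are obtained from the pair $(1),(1)$ by repeatedly replacing $a^1,a^2$ with the concatenations $(a^1,a^2)$ and $(a^1,-a^2)$; see [16].

Let $g_e(t):=a^e_i$ on $((i-1)h,ih]$, $i=1,\dots,q$, and $g_e:=0$ elsewhere. The autocorrelation of $g_e$ is continuous and is linear between multiples of $h$. Hence
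$$\sum_{e=1}^2\int_{\mathbb R}g_e(t)g_e(t+s)\,dt=2qh\,(1-|s|/h)_+ .\tag{13}$$

Choose $\kappa_1,\dots,\kappa_m\in\{0,4,8,\dots\}\cap[0,1/(2h)]$, and consider the system
$$\dot u_e(t)=g_e(t)-g_e(t-h),\qquad \dot y_j(t)=\sum_{e=1}^2g_e(t-\kappa_jh)\,u_e(t-\alpha_j),\qquad \dot z(t)=\zeta,\tag{14}$$
where $e=1,2$ and $j=1,\dots,m$. Its coefficients are constant on each stage.

We have $u_e(t)=\int_0^hg_e(t-s)\,ds$, and $g_e(\cdot-\kappa_jh)$ is supported in $[0,1]$. Thus (13) gives
$$y_j(1)=2qh^2\,\chi(\alpha_j/h-\kappa_j),\qquad \chi(w):=\int_0^1(1-|w+s|)_+\,ds .\tag{15}$$
The function $\chi$ has support $[-2,1]$, and $\chi(0)=1/2$. Consequently, different values of $\kappa_j$ give disjoint supports in $\alpha_j$, and
$$\frac1{4M}<y_j(1)\le\frac1M\quad\text{when }\alpha_j=\kappa_jh.\tag{16}$$
There are at least $(8h)^{-m}\ge(M/16)^m$ choices of $(\kappa_1,\dots,\kappa_m)$.

**Theorem 4** *In the normalized setting, with equally spaced switching times,*
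$$Q(\varepsilon)\ge c\min\{N^m,\varepsilon^{-1}\}\quad\text{if }r=\infty,\qquad Q(\varepsilon)\ge c\,\Psi(\varepsilon,N)\quad\text{if }r<\infty .$$

*Proof* Let $r=\infty$. Use (14) with $\Phi=-c_*\prod_jy_j(1)$. The costs have disjoint supports, and by (16) their minima are below $-c_*(4M)^{-m}$. Take
$$M=\min\{N,\ \tfrac14(c_*/\varepsilon)^{1/m}\}.$$
If $M\ge4$, Lemma 5 gives the result. If $M<4$, it follows from $Q\ge1$.

Now let $r<\infty$. Fix a smooth function $\psi:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\psi(0)=1$. We first embed the classical lower bound. Consider
$$\dot u=1,\qquad \dot y_j(t)=u(t)-u(t-\alpha_j),\qquad \dot z=\zeta,$$
with $u(t)=t$ for $t\le0$. Then $w:=(y(1),z(1))=(\alpha,\zeta)$. For $0<\delta\le1$, use the costs
$$\Phi=-c_*\delta^r\prod_{k=1}^{m+v}\psi\Big(\frac{w_k-w_k^*}{\delta}\Big),\qquad w^*\in(3\delta\mathbb Z)^{m+v}\cap[0,1]^{m+v}.$$
There are at least $(3\delta)^{-m-v}$ of them. Taking $\delta=(2\varepsilon/c_*)^{1/r}$ and applying Lemma 5 gives
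$$Q(\varepsilon)\ge c\,\varepsilon^{-(m+v)/r}.\tag{17}$$
If this value of $\delta$ exceeds one, (17) follows from $Q\geq1$. This settles the case $r\le m+v$.

Suppose that $r>m+v$, and put $\varepsilon_1:=8^m\varepsilon/c_*$. If $\varepsilon_1>4^{-r}$, then $\Psi(\varepsilon,N)\le1/\varepsilon\le C$ and there is nothing to prove. Otherwise, the monotonicity noted after (11) gives $\Psi(\varepsilon,N)\le C\Psi(\varepsilon_1,N)$. If $N\le\varepsilon_1^{-1/r}$, the result now follows from (17).

In the remaining case, define $M$ and $\mu$ as in (11), with $\varepsilon_1$ in place of $\varepsilon$. Then $4\le M\le N$. Use system (14) with
$$\Phi=-c_*\mu^r\prod_{j=1}^m\sin\Big(\frac{y_j(1)}{\mu}\Big)\prod_{k=1}^v\psi\Big(\frac{z_k(1)-\zeta_k^*}{\mu}\Big),\qquad \zeta^*\in(3\mu\mathbb Z)^v\cap[0,1]^v .$$
Since $\mu\le1$, the derivatives of $\Phi$ up to order $r$ are bounded by $Cc_*$, so the assumptions hold. We obtain at least $cM^m\mu^{-v}=c\Psi(\varepsilon_1,N)$ costs with disjoint supports.

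At the point $\alpha_j=\kappa_jh$, $\zeta=\zeta^*$, the arguments of the sines lie in $(1/(4M\mu),1]$, by (11) and (16). Since $\sin s\ge s/2$ on $[0,1]$, the cost there is below
$$-c_*\mu^r(8M\mu)^{-m}=-c_*8^{-m}\varepsilon_1=-\varepsilon .$$
Lemma 5 completes the proof. $\square$

*Remark 3* Take $h=1/N$ and $\kappa_j=0$ in (15). The second difference of $y_j(1)$ in $\alpha_j$, at zero and with step $h$, equals $qh^2>Nh^2/4$. Thus Theorem 1 fails if a delay coordinate is repeated. Also, $\chi$ is not $C^2$.

### 4.2 Arbitrary switching times

The next result shows that $H$, rather than $N$, governs the complexity at high accuracy.

**Theorem 5** *In the normalized setting, let $r=\infty$. Suppose that any two of the $H$ distinct positive differences of switching times are at least $\sigma>0$ apart. Then $Q(\varepsilon)\ge cH^m$ whenever $\varepsilon\le c\sigma^{2m}$.*

*Proof* We may assume that $H\ge4$. Order the differences and form $\lfloor H/4\rfloor$ disjoint groups of four consecutive ones. Let $s_1<s_2<s_3<s_4$ be a group, with $s_k=t_{i_k}-t_{j_k}$. Define
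$$w:=s_4-s_1,\qquad \gamma_k:=\frac{\sigma^2w}{2\prod_{l\ne k}(s_k-s_l)} .$$
One factor in the product has modulus at least $w/2$, and the other two have modulus at least $\sigma$. Hence $|\gamma_k|\le1$.

For a scalar delay $\alpha$, consider the five equations
$$\dot u_k(t)=\mathbf 1_{\{t>t_{j_k}\}}\quad(k=1,\dots,4),\qquad \dot y(t)=\sum_{k=1}^4\gamma_k\mathbf 1_{\{t<t_{i_k}\}}\,u_k(t-\alpha).$$
Their coefficients are constant on each stage. Integration gives
$$y(1)=\frac12\sum_{k=1}^4\gamma_k(s_k-\alpha)_+^2=\frac{\sigma^2w}{4}\,[s_1,s_2,s_3,s_4](\cdot-\alpha)_+^2,$$
where the square brackets denote the third divided difference.

This divided difference is a multiple of a quadratic B-spline and vanishes for $\alpha\notin(s_1,s_4)$. Its integral over $\alpha\in[0,1]$ is the third divided difference of $s^3/3$, which equals $1/3$. Therefore $y(1)\ge\sigma^2/12$ for some $\alpha\in[s_1,s_4]$.

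Choose one group for each of the $m$ delays, use the corresponding $5m$ equations, and let $\Phi=-c_*\prod_jy_j(1)$. The resulting $\lfloor H/4\rfloor^m$ costs have disjoint supports and minima at most $-c_*(\sigma^2/12)^m$. Lemma 5 gives the result. $\square$

For example, take the switching times $0,1,\dots,q-1,q,2q,\dots,q^2$, divided by $q^2$. Then $N=2q-1$, $H=q^2$ and $\sigma=q^{-2}$. For analytic data and $\varepsilon\le cN^{-4m}$, the complexity is $N^{2m}$ up to logarithmic factors. With the same number of equally spaced stages, it is $N^m$.

## 5 Conclusions

In this paper, we bounded the number of simulations needed to optimize globally the delays and parameters of a nonlinear multistage system. In the normalized setting with equally spaced switching times, the bounds match up to logarithmic factors for every accuracy, every number of stages, and both $C^r$ and analytic data. For analytic data and arbitrary switching times, they match at high accuracy.

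The constants can grow rapidly with the dimensions and the time horizon, so we make no claim that the procedure is faster in practice than a local method. The lower bounds do not cover methods that inspect the formulas for $f^i$ or the full trajectory. For irregular switching times, we have not determined the sharp complexity at intermediate accuracies, or for finite $r>m+v$.

## References

1. Banks, H.T., Burns, J.A., Cliff, E.M.: Parameter estimation and identification for systems with delays. *SIAM J. Control Optim.* **19**, 791–828 (1981)
2. Loxton, R., Teo, K.L., Rehbock, V.: An optimization approach to state-delay identification. *IEEE Trans. Autom. Control* **55**, 2113–2119 (2010)
3. Liu, C., Loxton, R., Teo, K.L.: Optimal parameter selection for nonlinear multistage systems with time-delays. *Comput. Optim. Appl.* **59**, 285–306 (2014)
4. Pecile, A., Demo, N., Tezzele, M., Rozza, G., Breda, D.: Data-driven discovery of delay differential equations with discrete delays. arXiv:2407.19640 (2024)
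5. Breda, D., Ji, X.A., Orosz, G., Tanveer, M.: Data-driven methods for delay differential equations. arXiv:2512.04894 (2025)
6. Hale, J.K., Ladeira, L.A.C.: Differentiability with respect to delays. *J. Differ. Equ.* **92**, 14–26 (1991)
7. Hartung, F.: On second-order differentiability with respect to parameters for differential equations with state-dependent delays. *J. Dyn. Differ. Equ.* **25**, 1089–1138 (2013)
8. Kunisch, K., Tröltzsch, F.: Second order analysis for the optimal selection of time delays. Preprint, University of Graz
9. Baker, C.T.H., Paul, C.A.H.: Pitfalls in parameter estimation for delay differential equations. *SIAM J. Sci. Comput.* **18**, 305–314 (1997)
10. Nemirovsky, A.S., Yudin, D.B.: *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York (1983)
11. Novak, E.: *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, Berlin (1988)
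12. Smolyak, S.A.: Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* **4**, 240–243 (1963)
13. Novak, E., Ritter, K.: Global optimization using hyperbolic cross points. In: *State of the Art in Global Optimization*, pp. 19–33. Kluwer, Dordrecht (1996)
14. Bellen, A., Zennaro, M.: *Numerical Methods for Delay Differential Equations*. Oxford University Press, Oxford (2003)
15. Adomian, G.: *Solving Frontier Problems of Physics: The Decomposition Method*. Kluwer, Dordrecht (1994)
16. Golay, M.J.E.: Complementary series. *IRE Trans. Inf. Theory* **7**, 82–87 (1961)
17. Matoušek, J.: *Lectures on Discrete Geometry*. Springer, New York (2002)
18. Trefethen, L.N.: *Approximation Theory and Approximation Practice*. SIAM, Philadelphia (2013)
19. DeVore, R.A., Lorentz, G.G.: *Constructive Approximation*. Springer, Berlin (1993)
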